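# The Minimax Regret of Communicating Adversarial Markov Decision Processes with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite-horizon Adversarial Markov Decision Processes (AMDPs) with bandit feedback and known, communicating, stochastic transitions. For $S$ states, $A$ actions, diameter $D$ and $T$ steps, Dai, Luo and Chen (2022) obtain regret $\tilde O(A^{1/3}(SDT)^{2/3})$, while the best lower bound is $\tilde\Omega(S^{1/3}T^{2/3})$. We show that neither has the right dependence on $S$. First, we construct an MDP with at most $S$ actions on which every algorithm has regret $\tilde\Omega(S^{1/2}D^{1/3}T^{2/3})$. Second, we give an algorithm with regret $\tilde O(S^{1/2}D^{1/3}T^{2/3}+S\sqrt{ADT})$ under the assumptions of Dai et al. This determines the minimax regret up to logarithmic factors when $A\ge S$ and $T\ge(SAD)^3$.

## 1 Introduction

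In an AMDP (Even-Dar et al., 2009), an agent faces fixed dynamics and arbitrary time-varying losses, and competes with the best stationary policy. Without resets or mixing, changing policy is expensive. With bandit feedback, this cost raises the regret from order $\sqrt T$ to order $T^{2/3}$ (Dekel et al., 2014).

Dai et al. (2022) gave the first bandit algorithms for communicating AMDPs with stochastic transitions. Their best bound is optimal in $T$, but it pays for the number of states twice: once in the variance of the loss estimators, and once in the logarithm of the number of policies. The known lower bound treats each state as an arm and pays only once. We show that exactly a square root of the second payment is necessary.

**Table 1.** Regret for communicating AMDPs with known transitions and bandit feedback.

| Result | Source | Bound |
|---|---|---|
| Upper, deterministic MDPs | Dekel and Hazan (2013) | $\tilde O(S^3AT^{2/3})$ |
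| Upper, oracle-efficient | Dai et al. (2022) | $\tilde O(A^{1/2}(SD)^{2/3}T^{5/6})$ |
| Upper | Dai et al. (2022) | $\tilde O(A^{1/3}(SDT)^{2/3})$ |
| Upper | **Theorem 6** | $\tilde O(S^{1/2}D^{1/3}T^{2/3}+S\sqrt{ADT})$ |
| Lower, $A=S$ | Dekel et al. (2014) | $\tilde\Omega(S^{1/3}T^{2/3})$ |
| Lower, $A=S$ | **Theorem 3** | $\tilde\Omega(S^{1/2}D^{1/3}T^{2/3})$ |

Our contributions are as follows.

1. We prove the lower bound in Section 3. A stationary policy can use its state as a noisy clock and behave differently in about $\sqrt S$ time windows. We arrange for each window to be as hard as a separate $S$-armed problem with switching costs.

2. We prove the matching upper bound in Section 4. It rests on a structure theorem showing that no $S$-state Markov chain is a much better clock than ours. A new exploration procedure then removes $A$ from the leading term and gives the optimal power of $D$.

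### 1.1 Related Work

**Infinite-Horizon AMDPs:** Even-Dar et al. (2009) and Neu et al. (2014) assume ergodicity. Chandrasekaran and Tewari (2021) treat communicating MDPs with full information. They introduce Assumption 1 below and a switching procedure based on rejection sampling, which our warm-up adapts. To our knowledge, the earlier bounds in Table 1 are the best available for bandit feedback. Our lower bound uses the noise process of Dekel et al. (2014), and Lemma 2 is a standard random sampler construction (cf. Zuckerman, 1997).

**Episodic AMDPs:** Optimal rates are known for known transitions (Zimin and Neu, 2013) and, recently, for unknown ones (Li and Tsuchiya, 2026; Zhang, 2026). Resets rule out the clock used here. Our algorithm applies Zimin and Neu's entropic update to weights on time profiles, which resemble the specialists of Freund et al. (1997).

**Markov Chains as Clocks:** Aldous and Shepp (1987) show that an absorption time of an $S$-state continuous-time chain has relative standard deviation at least $S^{-1/2}$. Norris et al. (2017) bound point probabilities of hitting times. We need to control the entire sequence of marginals. For this we combine loop erasure (see Lawler and Limic, 2010), Kolmogorov's argument for analytic functions with positive real part, and Esseen's inequality.

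## 2 Preliminaries

**General Notations:** Let $T\ge2$ and $L=\lceil10\ln T\rceil$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. Tildes hide powers of $\ln(SADT)$.

**Infinite-Horizon AMDPs:** The agent knows the state space $\mathcal S$, the action space $\mathcal A$, the transition $\mathbb P$, the initial state $s^1$ and $T$. Losses $\ell^t:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance. At step $t$ she sees $s^t$, plays $a^t$, and observes only $\ell^t(s^t,a^t)$. Let $\mu_\pi^t$ be the law of the $t$-th state-action pair under a deterministic stationary policy $\pi$ started at $s^1$. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell^t(s^t,a^t)-\min_\pi\sum_{t=1}^T\langle\mu_\pi^t,\ell^t\rangle .$$

The diameter is at most $D\ge1$ if every state can be reached from every other in at most $D$ expected steps. As in Dai et al. (2022), we also assume the following.

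**Assumption 1.** Some pair $(s^*,a^*)$ satisfies $\mathbb P(s^*\mid s^*,a^*)=1$.

**Flows:** A *flow* is a sequence of distributions $q^1,\dots,q^T$ on $\mathcal S\times\mathcal A$ whose state marginals satisfy $q^{t+1}(s')=\sum_{s,a}q^t(s,a)\mathbb P(s'\mid s,a)$. To *follow* $q$ is to play $a$ in state $s$ at time $t$ with probability $q^t(s,a)/q^t(s)$.

## 3 The Lower Bound

A policy that slowly drifts along a path of $S$ states knows the time to within about $T/\sqrt S$. This suggests hiding a new good state in each of $\sqrt S$ windows. However, the policy is spread over about $\sqrt S$ states at any time, so all of them must be good. The agent could then find one by testing only $\sqrt S$ states, which cancels the gain.

We prevent this by making a single good state useless. States can be occupied cheaply only in groups, and finding an entirely good group requires testing $S/\mathrm{polylog}(S)$ states.

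**Groups:** Let $p$ be the largest integer with $5gp\le S$, where $g=\lceil1.4\log_2p\rceil$. We call the elements of $[g]\times[p]$ *rooms*.

**Lemma 2.** For all large $p$, there is a family of $p^2$ sets of $g$ rooms, called *groups*, such that:

1. every room belongs to at most $2p$ groups;
2. any two groups share at most 4 rooms;
3. for every set $X$ of at most $2^{-20}p$ rooms, at most $gp$ groups have $g/10$ or more rooms in $X$.

**Transitions:** Set

$$w=\lfloor\sqrt p\rfloor,\qquad m=\Big\lfloor\frac{w}{(400g)^2}\Big\rfloor,\qquad T_0=\lfloor T/m\rfloor,\qquad \varepsilon=\Big(\frac{pD}{2^{27}T_0L^5}\Big)^{1/3}.$$

The states are the rooms, one *gate* per room, and $s^1$, which we regard as a second gate of some fixed room. There are two kinds of actions.

- For each state $y$, a *paid* action is available everywhere. It *jumps* to $y$ with probability $1/D$ and otherwise stays put.
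- In room $x$, a *free* action is available for each group $F\ni x$. With probability $\varepsilon/D$ it *jumps* to a uniform room of $F$. With probability $w/T_0$ it moves to the gate of $x$, which does not count as a jump. Otherwise it stays put.

Spare action labels duplicate a paid action. There are at most $S$ states and at most $S$ actions. The paid actions give diameter at most $D$ and Assumption 1.

**Losses:** Split the first $mT_0$ steps into $m$ *windows* of length $T_0$, and let all later losses be zero. For each window $j$ and room $x$, draw an independent fair bit $b_j(x)$. The room is *good* in that window if the bit is 0, and *bad* otherwise. A group is *perfect* if all its rooms are good.

Let $N_0=0$ and $N_t=N_{\rho(t)}+\xi_t$. Here $\rho(t)$ is $t$ minus the largest power of two dividing $t$, and the $\xi_t$ are independent $\mathcal N(0,1/(4L^2))$ variables. Paid actions have loss 1. In window $j$, free actions in room $x$ have loss $\frac12+N_t+\varepsilon b_j(x)$, clipped to $[0,1]$.

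**Analysis Sketch:** Each window has about $p^{0.6}$ perfect groups. The benchmark selects $w$ disjoint ones per window and links them in sequence through the gates. The agent can afford to learn only $2^{-20}p$ bits per window. By Lemma 2, she then has substantial information on at most $gp$ groups, which is too few to contain a perfect one. Appendix A proves the following.

**Theorem 3.** There are universal constants $S_0,c>0$ such that for all $S\ge S_0$, $D\ge1$ and $T\ge(SD)^3$, every algorithm on this MDP has, for some loss sequence,

$$\mathcal R_T\ge c\,S^{1/2}D^{1/3}T^{2/3}/\ln^4T .$$

## 4 A Matching Upper Bound

### 4.1 Decomposing Stationary Policies

Let $B=\lceil\sqrt S\rceil$. A *profile* is a nonzero function $\psi:[T]\to\mathbb R_{\ge0}$ whose sum over any $B$ consecutive steps is at most $B$. Appendix C proves the following, with no mixing or aperiodicity assumption.

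**Theorem 4.** Let $S\le T$. There is a set $\Psi$ of profiles, depending only on $S$ and $T$, with $\ln|\Psi|\lesssim L^4$ and the following property. For every Markov chain $(X_t)$ on $S$ states with a fixed initial state, there are weights $\alpha(\psi,s)\ge0$ such that

$$\Pr\{X_t=s\}=\sum_{\psi\in\Psi}\alpha(\psi,s)\psi(t)\ \text{ for all }s\text{ and }t\in[T],\qquad \sum_{\psi,s}\alpha(\psi,s)\lesssim L^6\sqrt S .$$

For nonnegative $\alpha$ on $\Psi\times\mathcal S\times\mathcal A$, put $q_\alpha^t(s,a)=\sum_\psi\alpha(\psi,s,a)\psi(t)$. Let $\mathcal X$ be the polytope of those $\alpha$ for which $q_\alpha$ is a flow. By Theorem 4, every $\mu_\pi$ equals $q_\alpha$ for some $\alpha\in\mathcal X$ with $\|\alpha\|_1\lesssim L^6\sqrt S$.

### 4.2 Executing a Flow

We divide time into epochs of length $H=\lceil S^{1/2}D^{2/3}T^{1/3}\rceil$. Set $W=\lceil2D\rceil L$ and $\kappa=SW/H$. A *trip* to a state means heading there for at most $W$ steps. Trips fail with negligible probability, and Appendix B.1 accounts for failures. The agent executes a flow $q$ during an epoch as follows.

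**Warm-up.** This lasts $8SWL+1$ steps. She repeats the following trial until one is accepted, at most $2SL$ times.

1. Make a trip to $s^*$.
2. Wait there for a uniform number of steps in $\{0,\dots,2W-1\}$, then make a trip to a uniform state $y$.
3. If item 2 took between $W$ and $2W-1$ steps, accept with probability $q^t(y)$, where $t$ is the current time.

After acceptance she follows $q$. At the last warm-up step she starts a detour with probability $\kappa$.

**Detours.** She spends exactly $W$ steps reaching $s^*$ and staying there. She then waits for a geometric number of steps in $\{1,2,\dots\}$ with mean $W$. Finally she makes a trip to a uniform state.

**Main phase.** Let $r^t(s)$ be the probability that a detour ends in $s$ at time $t$. It is determined recursively by $q$ and $\mathbb P$. When she is in $s$ at time $t$ with no detour in progress, she starts one with probability

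$$\frac{r^t(s)}{(1-\kappa)q^t(s)+r^t(s)} .$$

Otherwise she follows $q$, and we call the step *active*.

Departures exactly cancel arrivals, so detours preserve the flow without repeating the warm-up. They also decorrelate the trajectory.

**Lemma 5.** In the failure-free game of Appendix B.1, condition on the history before an epoch and let $t<t'$ lie in its main phase.

1. Step $t$ is active with pair $(s,a)$ with probability $(1-\kappa)q^t(s,a)$.
2. If $t'-t\ge8W$, both steps are active with pair $(s,a)$ with probability $\lesssim\frac{H}{t'-t}\,q^t(s,a)\,q^{t'}(s,a)$.

### 4.3 The Algorithm

Let $\mathrm{KL}(\alpha,\alpha')=\sum(\alpha\ln\frac{\alpha}{\alpha'}-\alpha+\alpha')$, and let $\mathrm{Proj}(\alpha')$ minimize it over $\alpha\in\mathcal X$. Start from $\alpha_1=\mathrm{Proj}(\alpha_0)$, where $\alpha_0$ is the uniform probability vector. In the $j$-th epoch $\mathcal T_j$:

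1. Execute $q=q_{\alpha_j}$ as in Section 4.2.
2. Set $\hat\ell^t(s,a)=\ell^t(s,a)/q^t(s,a)$ if step $t$ is active with pair $(s,a)$, and $\hat\ell^t(s,a)=0$ otherwise.
3. Set $\hat g_j(\psi,s,a)=\frac1H\sum_{t\in\mathcal T_j}\psi(t)\hat\ell^t(s,a)$ and $\alpha_{j+1}=\mathrm{Proj}(\alpha_je^{-\eta\hat g_j})$.

**Analysis Sketch:** Theorem 4 bounds the initial divergence by $\tilde O(\sqrt S)$. Lemma 5 bounds the stability term by $\tilde O(1)$ per long epoch, where the usual bound is $SA$. Each epoch has $\tilde O(SD)$ inactive steps in expectation. Appendix B balances these terms.

**Theorem 6.** Under Assumption 1, with $\eta$ as in Appendix B.4, the algorithm has

$$\mathcal R_T=\tilde O\big(S^{1/2}D^{1/3}T^{2/3}+S\sqrt{ADT}\big).$$

The first term dominates when $T\ge S^3A^3D$. Together with Theorem 3, this gives the minimax rate.

**Corollary 7.** Let $A\ge S\ge S_0$ and $T\ge(SAD)^3$. Over MDPs satisfying Assumption 1 with at most $S$ states, at most $A$ actions and diameter at most $D$, the minimax regret is $\tilde\Theta(S^{1/2}D^{1/3}T^{2/3})$.

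## 5 Conclusion

For $A\ge S$ and long horizons, the best bound of Dai et al. (2022) can be improved by a factor of $S^{1/6}(AD)^{1/3}$ and no more, up to logarithms. This is a minimax statement, and our hard MDP depends on $T$.

Two questions remain open. We do not know whether $S^{1/2}$ is necessary with a constant number of actions. Our algorithm also uses $SA\exp(O(\ln^4T))$ variables, and it would be useful to attain the same rate in polynomial time.

## References

- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- Y. Dai, H. Luo and L. Chen. Follow-the-Perturbed-Leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
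- O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. *ICML*, 2013.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie*, 1966.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
- G. Neu, A. György, C. Szepesvári and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Trans. Automat. Control*, 2014.
- J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. *Combin. Probab. Comput.*, 2017.
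- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NIPS*, 2013.
- D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures Algorithms*, 1997.

---

# Supplementary Materials

Notation introduced in an appendix is local to it. Appendix D states the external results that we use.

## A Analysis of the Lower Bound (Theorem 3)

We take $S_0$ large, so $p$ and $T$ are large. Since $T\ge(SD)^3$, we have $T_0/D\ge T^{2/3}$ and $p\le T^{1/3}$. Hence

$$\varepsilon\le1/8,\qquad w/T_0\le1/2,\qquad \varepsilon T_0/D\ge8g. \tag{1}$$

### A.1 Proof of Lemma 2

Draw the $p^2$ groups independently, each taking one uniform room from each of the $g$ rows. Property 1 fails with probability at most $gpe^{-p/3}$ by Chernoff's bound. Property 2 fails with probability at most $p^4g^5p^{-5}$.

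For a fixed $X$ as in property 3, a group has at least $g/10$ rooms in $X$ with probability at most $2^g(2^{-20})^{g/10}\le p^{-1.4}$. The probability that $gp$ groups do so is at most $(ep^{0.6}/(gp))^{gp}\le4^{-gp}$. There are at most $2^{gp}$ sets $X$. All three failure probabilities therefore tend to zero. ∎

### A.2 Regret Decomposition

Let $j(t)$ be the window of step $t$. Let $x_t$ be the current room, or the room to which the current gate belongs.

By Fact 14, $\max_t|N_t|\le1/4$ with probability at least $1-1/T$. On this event no clipping occurs. The loss minus $\frac12+N_t$ is then at least

$$c_t=\varepsilon b_{j(t)}(x_t)+\tfrac18\mathbb 1[a^t\text{ is paid}]$$

and at most $c_t^+=\varepsilon b_{j(t)}(x_t)+\mathbb 1[a^t\text{ is paid}]$.

Let $C_j$ be the agent's expected sum of $c_t$ over window $j$. Let $C^*$ be the expected sum of $c_t^+$ over all windows for a stationary policy chosen as a function of the bits. Averaging over the losses gives

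$$\mathbb E\,\mathcal R_T\ge\sum_{j=1}^mC_j-C^*-O(1). \tag{2}$$

### A.3 Bounding the Benchmark's Cost

**Lemma 8.** The policy can be chosen so that $C^*\le\varepsilon mT_0\big(\frac1{400g}+O(gp^{-0.4})\big)+O(S^{3/2}D)$.

*Proof.* We choose $w$ groups for each window in turn, all pairwise disjoint. At most $mwg\le p/4$ rooms are ever used. By Lemma 2(1), at least $p^2/2$ groups avoid the used rooms at every stage.

Condition on the bits of earlier windows. Let $Y$ count the available groups that are perfect in the current window, and let $Y'$ count ordered pairs of distinct intersecting ones. Then $\mathbb EY\ge p^{0.6}/4$. Lemma 2(1,2) gives

$$\mathbb EY'\le2gp\,2^{4-g}\,\mathbb EY\le32gp^{-0.4}\,\mathbb EY,\qquad \operatorname{Var}Y\le\mathbb EY+\mathbb EY'.$$

By the Chebyshev and Markov inequalities, $Y-Y'\ge\mathbb EY/4\ge w$ except with probability $O(gp^{-0.4})$. When this holds we choose $w$ disjoint perfect groups. Otherwise we choose any $w$ disjoint available groups and charge $\varepsilon T_0$.

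List the $mw$ chosen groups in order. In a room of a listed group, the policy plays that group's free action. At the room's gate, it plays a paid action toward the next group, or back to the same group if this is the last one. At $s^1$ it heads to the first group. Since the groups are disjoint, this defines a deterministic stationary policy.

Each stay in a group is geometric with mean $T_0/w$, and each stay at a gate has mean $D$. Let $\theta_j$ be the time at which the policy leaves group number $jw$. Then

$$\mathbb E|\theta_j-jT_0|\le\sqrt{mw}\,T_0/w+mwD .$$

Any step spent in a group chosen for a different window lies between $\theta_j$ and $jT_0$ for some $j$. The expected number of such steps is at most $mT_0\sqrt{m/w}+m^2wD$. The expected number of paid steps is at most $(1+mw)D$. Finally, $\sqrt{m/w}\le1/(400g)$ and $m^2w\le S^{3/2}$. ∎

### A.4 Bounding the Agent's Cost

We first enlarge the agent's history so that the posterior is a product measure. Give step $t$ the label $k_t=(j(t),x_t)$, and write $b(k_t)$ for its bit. Let $k_0$ be a dummy label with bit 0. The feedback is determined by the actions and the values $O_t=N_t+\varepsilon b(k_t)$, which satisfy

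$$O_t-O_{\rho(t)}=\xi_t+\varepsilon b(k_t)-\varepsilon b(k_{\rho(t)}).$$

Write $\xi_t=\xi_t'-\xi_t''$ with independent $\mathcal N(0,1/(8L^2))$ terms. If $k_t=k_{\rho(t)}$, reveal $\xi_t$. Otherwise reveal, one after the other, the two *queries* $\varepsilon b(k_t)+\xi_t'$ and $\varepsilon b(k_{\rho(t)})+\xi_t''$.

This history determines every $O_t$. Its likelihood factorizes over the bits, so the bits are independent under the posterior.

Fix a window. Call a group *identified* when its posterior probability of being perfect in this window exceeds $1/2$. Let $M=20\varepsilon T_0/D$.

**Lemma 9.** The probability that the window has at most $M$ jumps and that some group is identified during it is at most $1/10$.

*Proof.* Call a room *known* once its posterior probability of being good has exceeded $2^{-0.9}$. This requires a log-likelihood ratio above $0.1$.

Each query changes that ratio by a Gaussian with mean $\pm4\varepsilon^2L^2$ and variance $8\varepsilon^2L^2$. Over at most $n_0=\varepsilon^{-2}L^{-4}$ queries, the drift is at most $4/L^2$ and the variance is at most $8/L^2$. By the Gaussian maximal inequality and a union bound, with probability at least $1-1/T$ every known room has received more than $n_0$ queries.

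The window's bits are not queried before it starts. If step $t$ of the window produces queries, then $(\rho(t),t]$ contains the first step of the window or a step following one of its jumps. By Fact 14, at most $M$ jumps produce at most $2L(M+1)\le4LM$ queries. The number of known rooms is then at most

$$4LM/n_0=80L^5\varepsilon^3T_0/D\le2^{-20}p .$$

Call a group *heavy* once it has at least $g/10$ known rooms. By Lemma 2(3), at most $gp$ groups become heavy in this case.

Rooms become known one at a time. Up to and including the moment when a group becomes heavy, its posterior probability of being perfect is therefore at most

$$2^{-0.9(0.9g-1)}\le2p^{-1.13}.$$

In particular, a group that is not heavy is not identified.

List the groups in the order in which they become heavy, breaking ties by a fixed rule. The $i$-th group is determined at a stopping time, and its posterior probability of being perfect is a nonnegative martingale from then on. It later exceeds $1/2$ with conditional probability at most $4p^{-1.13}$. A union bound over $i\le gp$ gives total probability at most $1/T+4gp^{-0.13}\le1/10$. ∎

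**Lemma 10.** Every window satisfies $C_j\ge\varepsilon T_0/(64g)$.

*Proof.* We may assume $C_j\le\varepsilon T_0/8$. The expected number of paid steps is then at most $\varepsilon T_0\le T_0/8$, and the expected number of jumps is at most $2\varepsilon T_0/D=M/10$.

By Markov's inequality and Lemma 9, with probability at least $4/5$ no group is identified during the window. So in expectation at least $T_0/2$ steps play the free action of a group that is not currently identified. Each such step jumps into a bad room with conditional probability at least $\varepsilon/(2gD)$. The expected number of jumps into bad rooms is thus at least $\varepsilon T_0/(4gD)$.

Only jumps change $x_t$. Hence all but at most one of these jumps are followed, within the window, by a jump from a bad $x_t$. Whenever $x_t$ is bad, $c_t$ is at least $D/8$ times the jump probability, for either kind of action. Therefore

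$$C_j\ge\frac D8\Big(\frac{\varepsilon T_0}{4gD}-1\Big),$$

and (1) completes the proof. ∎

### A.5 Proof of Theorem 3

By (2) and Lemmas 8 and 10,

$$\mathbb E\,\mathcal R_T\ge\frac{\varepsilon mT_0}{100g}-O(S^{3/2}D).$$

Since $pm\gtrsim S^{3/2}/g^{7/2}$ and $g\le L$, the first term is $\gtrsim S^{1/2}D^{1/3}T^{2/3}/L^4$. The second is negligible, because $S^{3/2}D\le S^{1/2}D^{1/3}T^{1/3}$. Some realization of the losses has regret at least the average. ∎

## B Analysis of the Upper Bound (Theorem 6)

We may assume $T\ge CDS^{3/2}L^6$ for a large constant $C$, since otherwise $\mathcal R_T\le T$ suffices. Then $S\le T$ and $16SWL\le H\le T$. In particular $\kappa\le1/2$.

### B.1 Removing Failures

By Markov's inequality, a target can be reached within $\lceil2D\rceil$ steps with probability at least $1/2$, from any state. A trip therefore fails with probability at most $2^{-L}$.

In the *failure-free game*, a trip that would fail is placed at its target after its last step. A warm-up trial then accepts at state $y$ and time $t$ with conditional probability $q^t(y)/(2SW)$, for each of its $W$ eligible times. So it succeeds with probability $1/(2S)$, and the accepted state has law $q^t$ given the acceptance time. All $2SL$ trials fail with probability at most $e^{-L}$. In that case the failure-free game places the agent at a sample from the current marginal of $q$.

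The algorithm computes $r^t$ in the failure-free game, and may act arbitrarily after a real failure. The two games can be coupled to agree with probability $1-O(1/T)$. Their regrets differ by $O(1)$, so we analyze the failure-free game.

### B.2 Proof of Lemma 5

**Part 1.** Let $t_0$ be the first step of the main phase. By induction from $t_0$, the agent is in $s$ at time $t$ with no detour in progress with probability $(1-\kappa)q^t(s)+r^t(s)$. Indeed, the departure rule removes mass $r^t(s)$, and following $q$ carries the remainder to $(1-\kappa)q^{t+1}$.

**Part 2.** We adapt the $L^2$ argument of Nash (1958).

*An auxiliary chain.* The duration of a detour is a geometric variable plus an independent $\Delta\in[W,2W]$, whose law depends only on the target. Putting the geometric part first does not change the law of the active steps. We may therefore describe the main phase by a time-inhomogeneous Markov chain $Y_v$ with three kinds of states:

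- the states of $\mathcal S$, used when no detour is in progress;
- a hub $\bot$, entered one step after a departure and left with probability $1/W$ per step;
- transit states, recording the last hub time $v'$, the target and $\Delta$, which lead to the target at time $v'+\Delta$.

Let $h_v=\Pr\{Y_v=\bot\}$. From the hub, the chain stays there for $2W$ further steps with probability at least $(1-1/W)^{2W}\ge1/16$. Hence $h_{v'}\le16h_v$ whenever $v-2W\le v'\le v$.

The mass that is in transit or just arriving at time $v$ is thus at most $32h_v$. Together with $h_v$ it totals $\kappa$, so $\kappa/33\le h_v\le\kappa$. For $v\ge t_0+2W$ this gives $r^v(s)\ge\kappa/(33SW)=1/(33H)$. Consequently

$$\Pr\{Y_v=y,\ Y_{v+1}=\bot\}\ge\frac1{33H}\qquad\text{for all }y\in\mathcal S\cup\{\bot\}. \tag{3}$$

*Decay of correlations.* Let $E$ be the event that step $t$ is active with pair $(s,a)$, and assume it has positive probability. For $v>t$, define

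$$f_v(y)=\frac{\Pr\{Y_v=y\mid E\}}{\Pr\{Y_v=y\}},\qquad M_v=\max_yf_v(y),\qquad Q_v=\mathbb Ef_v(Y_v)^2,$$

where $y$ ranges over states of positive probability. Since $\mathbb Ef_v(Y_v)=1$, we have $Q_v\le M_v$. The Markov property gives $f_{v+1}(Y_{v+1})=\mathbb E[f_v(Y_v)\mid Y_{v+1}]$. So $M_v$ is nonincreasing, and

$$Q_v-Q_{v+1}=\mathbb E\big(f_v(Y_v)-f_{v+1}(Y_{v+1})\big)^2 .$$

Let $v\ge v_0=t+1+2W$. On a transit state with last hub time $v'$, the function $f_v$ equals $f_{v'}(\bot)$, which is at most $16\cdot33\,f_v(\bot)$. The maximum of $f_v$ on $\mathcal S\cup\{\bot\}$ is therefore at least $M_v/528$. Its minimum there is at most 2, because $\mathcal S$ has mass at least $1/2$. By (3), for universal constants $c,C>0$,

$$Q_v-Q_{v+1}\ge\frac cH\,(M_v-C)_+^2 . \tag{4}$$

Since $M_v\ge Q_v$, the quantity $1/(Q_v-C)$ grows by at least $c/H$ per step for as long as $Q_v>C$. Thus $Q_{v_0+n}\le C+H/(cn)$. Summing (4) over the next $n$ steps gives

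$$\frac{cn}{H}(M_{v_0+2n}-C)_+^2\le C+\frac H{cn},$$

so $M_{v_0+2n}\lesssim H/n$ for $n\le H$. Take $n=\lfloor(t'-v_0)/2\rfloor\ge(t'-t)/4$. Then $f_{t'}(s)\lesssim H/(t'-t)$. Given $Y_{t'}=s$, the decision at time $t'$ is independent of $E$, so Part 1 yields the claim. ∎

### B.3 Bounding the Stability Term

**Lemma 11.** $\mathbb E\langle\alpha_j,\hat g_j^2\rangle\lesssim V$, where $V=L+SA(W+B)/H$.

*Proof.* Condition on the history before the epoch, and put $n=8W+B$. The left side equals

$$\frac1{H^2}\sum_{\psi,s,a}\alpha_j(\psi,s,a)\sum_{t,t'\in\mathcal T_j}\psi(t)\psi(t')\,\mathbb E\big[\hat\ell^t(s,a)\hat\ell^{t'}(s,a)\big].$$

A profile sums to at most $|I|+B$ on any interval $I$.

For $|t-t'|>n$, Lemma 5 bounds the expectation by $O(H/|t-t'|)$. Splitting into dyadic ranges gives $\sum_{t':|t-t'|>n}\psi(t')/|t-t'|\lesssim L$. Also $\sum_{\psi,s,a}\alpha_j(\psi,s,a)\psi(t)=1$ for every $t$. These pairs contribute $O(L)$.

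For $|t-t'|\le n$, use $xy\le(x^2+y^2)/2$, symmetry, and $\sum_{t':|t-t'|\le n}\psi(t')\lesssim n$. These pairs contribute at most a constant times

$$\frac n{H^2}\sum_{t\in\mathcal T_j}\sum_{s,a}q^t(s,a)\,\mathbb E\big[\hat\ell^t(s,a)^2\big]\le\frac{nSA}H. \qquad ∎$$

### B.4 Proof of Theorem 6

Let $\alpha^*\in\mathcal X$ represent the best policy as in Section 4.1. By Theorem 4 and Fact 16,

$$\mathrm{KL}(\alpha^*,\alpha_1)\le\mathrm{KL}(\alpha^*,\alpha_0)\lesssim\Gamma,\qquad\text{where }\Gamma=L^6\sqrt S\,(L^4+\ln A).$$

Fact 16 and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$\mathrm{KL}(\alpha^*,\alpha_{j+1})\le\mathrm{KL}(\alpha^*,\alpha_j)+\eta\langle\alpha^*-\alpha_j,\hat g_j\rangle+\tfrac{\eta^2}2\langle\alpha_j,\hat g_j^2\rangle .$$

The quantity $H\langle\alpha_j,\hat g_j\rangle$ is exactly the loss of the active steps in epoch $j$. Since $\mathbb E\hat\ell^t\le\ell^t$, the expectation of $H\sum_j\langle\alpha^*,\hat g_j\rangle$ is at most the benchmark's loss. Each of the at most $2T/H$ epochs has at most $8SWL+1+\kappa H\lesssim SWL$ inactive steps in expectation. Summing over epochs gives

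$$\mathcal R_T\lesssim\frac{H\Gamma}\eta+\eta TV+\frac{SWLT}H .$$

With $\eta=\sqrt{H\Gamma/(TV)}$, the right side is

$$\tilde O\Big(\sqrt{S^{1/2}HT}+\sqrt{S^{3/2}A(D+\sqrt S)T}+SDT/H\Big).$$

Substituting $H$ proves the theorem. ∎

## C Analysis of the Decomposition (Theorem 4)

### C.1 Weighted Walks and Loop Erasure

A *weighted walk* is a random finite path $(y_0,\dots,y_\tau)$ on a finite set, with $y_0$ fixed, whose law is proportional to $b(y_\tau)\prod_iK(y_{i-1},y_i)$ for nonnegative $b$ and $K$. We discard vertices that are never visited. Write $R$ for the number of distinct visited vertices, and let $\varphi(\theta)=\mathbb Ee^{i\theta\tau}$.

Let $h(x)$ be the total weight of paths started at $x$. The walk is a killed Markov chain with transitions $K(x,y)h(y)/h(x)$, and this transformation preserves the weight of every loop.

Let $F_v(z)$ be the generating function, by length, of first-return loops at $v$. Let $G_v=1/(1-F_v)$. Then $F_v(1)<1$, and the coefficients of $G_v$ are return probabilities, hence at most 1.

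For $0<\rho\le1$, consider a random loop at $v$ whose probability is proportional to its weight times $\rho^{\text{length}}$. Its length has generating function $G_v(\rho z)/G_v(\rho)$ and two further properties.

- **(L1)** It is compound Poisson, with Lévy measure at most $\rho^x$ at each $x\ge1$. Indeed, the coefficients of $\ln G_v=\sum_{k\ge1}F_v^k/k$ lie between 0 and those of $G_v$.
- **(L2)** Its variance is at least its squared mean. Indeed, $(\ln G_v)''=F_v''/(1-F_v)+((\ln G_v)')^2$.

Both remain true when loops are confined to a subset of the vertices.

The *loop erasure* $\gamma$ of a path is defined as follows. Its first vertex $\gamma_0$ is the start, and $\gamma_{i+1}$ is the vertex following the last visit to $\gamma_i$. The path corresponds bijectively to $\gamma$ together with one possibly empty loop at each $\gamma_i$ that avoids $\gamma_0,\dots,\gamma_{i-1}$. Weights multiply, so these loops are independent given $\gamma$.

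### C.2 Bounding the Characteristic Function

Fix an integer $r\ge1$ and $\omega\in[1/T,1]$. Put

$$\rho=e^{-L\omega},\qquad t_1=70\big(r+\sqrt r/\omega\big),\qquad a_v(z)=\frac{F_v(z)-F_v(\rho z)}{1-F_v(\rho z)}=1-\frac{G_v(\rho z)}{G_v(z)} .$$

The first lemma handles walks in which no vertex has too many long excursions.

**Lemma 12.** Let $t_*\ge t_1$ and $z=e^{-1/t_*}$. Suppose $a_v(z)\le1-t_1/t_*$ for all $v$. Then for $\theta\in[\omega/2,\omega]$,

$$|\varphi(\theta)|\le2\Pr\{\tau<Lt_*\}+2\Pr\{R>2r\}+(4r+1)e^{-L}.$$

*Proof.* Mark each step independently with probability $1-\rho$. The marked steps cut the vertex sequence into segments. Loop-erase each segment, and call the resulting list the *skeleton*. Let $\Lambda$ be its total number of vertices.

Given the skeleton, $\tau+1=\Lambda+Z$, where $Z$ is a sum of $\Lambda$ independent loop lengths satisfying (L1) and (L2). Let $\mu$ and $\lambda$ be the conditional mean and Lévy measure of $Z$. Then

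$$\sum_xx^2\lambda(x)=\operatorname{Var}Z\ge\frac{\mu^2}\Lambda,\qquad \sum_{x>1/\omega}x^2\lambda(x)\le\Lambda e^{1-L}\sum_{x\ge1}x^2e^{-\omega x}\le\frac{16\Lambda e^{1-L}}{\omega^3}\le\frac\Lambda2 .$$

Call the skeleton *good* if $\mu\ge\Lambda+5\sqrt{L\Lambda}/\omega$. For a good skeleton, $\sum_{x\le1/\omega}x^2\lambda(x)\ge\mu^2/(2\Lambda)$. Since $1-\cos u\ge u^2/3$ on $[0,1]$, the conditional characteristic function has modulus

$$\exp\Big(-\sum_x\lambda(x)(1-\cos\theta x)\Big)\le\exp\Big(-\frac{\omega^2\mu^2}{24\Lambda}\Big)\le e^{-L}.$$

For any skeleton, $Z\le2\mu$ with conditional probability at least $1/2$. Applying this to the skeletons that are not good gives

$$|\varphi(\theta)|\le e^{-L}+2\Pr\big\{\tau+1\le3\Lambda+10\sqrt{L\Lambda}/\omega\big\}. \tag{5}$$

It remains to bound $\Lambda$. Starting from the first visit to $v$, let $\sigma_k$ be the time needed to complete $k$ excursions from $v$ to $v$ that contain a mark. Set $\sigma_k=\infty$ if this never happens.

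By the strong Markov property, each further marked excursion multiplies $z^{\sigma_k}$ by a factor with conditional mean $a_v(z)\le e^{-t_1/t_*}$. So $\exp((kt_1-\sigma_k)/t_*)$ is a nonnegative supermartingale. With probability at least $1-e^{-L}$ it stays below $e^L$, and then $v$ appears in at most $1+(\tau+Lt_*)/t_1$ segments.

Apply this to each of the first $2r$ distinct vertices visited. Outside an event of probability $2re^{-L}$, the conditions $R\le2r$ and $\tau\ge Lt_*$ imply $\Lambda\le6r\tau/t_1$. Using $L\le\tau/t_1$, we then get

$$3\Lambda+10\sqrt{L\Lambda}/\omega\le\big(18r+25\sqrt r/\omega\big)\tau/t_1<\tau .$$

Together with (5), this proves the lemma. ∎

The next lemma removes the hypothesis by averaging over frequencies.

**Lemma 13.** Every weighted walk satisfies

$$\frac1\omega\int_{\omega/2}^\omega|\varphi(\theta)|\,d\theta\lesssim L^3t_1\,\mathbb E\frac1{\tau+1}+\Pr\{R>r\}+(r+L^2)e^{-L}.$$

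*Proof.* The function $t\mapsto\max_vG_v(e^{-1/t})/G_v(\rho e^{-1/t})$ is continuous, bounded, and at least 1. So it equals $t/t_1$ at some $t_*\ge t_1$. Let $z=e^{-1/t_*}$, and let $v$ attain the maximum there.

The left side of the lemma is convex in the law of the path, and the right side is affine. Conditioned on avoiding $v$, the path is a weighted walk on fewer vertices. By induction on the number of vertices, it suffices to prove the bound for the path conditioned on visiting $v$.

Under this conditioning, remove the loop between the first and last visits to $v$. This gives $\tau=\xi+\tau'$ with independent terms, where the loop length $\xi$ has generating function $\chi=G_v/G_v(1)$.

*The remaining path.* It is a weighted walk on $v$ and two copies of the other vertices, one used before $v$ and one after. Its range is at most $2R$. Its first-return series are coefficientwise at most the original ones, and $a_u(z)$ is monotone in these coefficients. So Lemma 12 applies:

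$$|\mathbb Ee^{i\theta\tau'}|\lesssim\Pr\{\tau'<Lt_*\}+\Pr\{R>r\}+re^{-L}. \tag{6}$$

*The removed loop.* On the closed unit disc, $|\chi|\le1$ and $\operatorname{Re}\chi>0$. Hence

$$\operatorname{Re}\big(\chi^{1-1/L}\big)\ge\sin\big(\tfrac\pi{2L}\big)\,|\chi|^{1-1/L}\ge|\chi|/L .$$

The left side is harmonic, and we apply Poisson's formula at $y=\rho z$. Since $\omega/2\le1-y\le(L+1)\omega$, the kernel $(1-y^2)/|1-ye^{i\theta}|^2$ is at least $1/(9(L+1)\omega)$ for $|\theta|\le\omega$. Therefore

$$\frac1\omega\int_{\omega/2}^\omega|\chi(e^{i\theta})|\,d\theta\lesssim L^2\chi(y)^{1-1/L}\lesssim L^2\big(\chi(y)+e^{-L}\big). \tag{7}$$

By the choice of $v$ and $t_*$, we have $\chi(y)=(t_1/t_*)\,\mathbb Ee^{-\xi/t_*}$.

Now combine (6) and (7), using $|\chi|\le1$ for the error terms in (6). By independence, the main term is

$$L^2\frac{t_1}{t_*}\,\mathbb E\big[e^{-\xi/t_*}\mathbb 1[\tau'<Lt_*]\big].$$

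When $\tau'<Lt_*$, we have $(\tau+1)e^{-\xi/t_*}\le(L+2)t_*$. The main term is thus $\lesssim L^3t_1\,\mathbb E[1/(\tau+1)]$. ∎

### C.3 Proof of Theorem 4

Index time by $0,\dots,T-1$. Let $P$ be the transition matrix and $\beta=1-1/T$. Stop the chain at an independent time $\tau$ with $\Pr\{\tau=t\}=\beta^t/T$ for $t\ge0$. Let $\gamma=(\gamma_0,\dots,\gamma_k)$ be the loop erasure of the stopped path, and let $\varphi_\gamma$ be the characteristic function of $\tau$ given $\gamma$.

**Step 1: a Fourier bound given $\gamma$.** Let $U_i=\mathcal S\setminus\{\gamma_0,\dots,\gamma_{i-1}\}$. Label each visit by the index $i$ of the loop containing it. Given $\gamma$, the labelled path is a weighted walk on $\{(i,v):v\in U_i\}$ with duration $\tau$. We first bound its range $R$.

Let $G_x^U$ be the total weight, under $\beta P$, of loops at $x$ inside $U$. Cramer's rule gives $G_x^U=\det(I-\beta P_{U\setminus x})/\det(I-\beta P_U)$. Hence, for $v\in U_{i+1}$, loop $i$ avoids $v$ with probability

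$$p_i=G_{\gamma_i}^{U_i\setminus v}/G_{\gamma_i}^{U_i}=G_v^{U_{i+1}}/G_v^{U_i}.$$

The product of these probabilities telescopes to at least $1/G_v^{\mathcal S}\ge1/T$. So the number $n_v$ of these loops that visit $v$ satisfies

$$\mathbb E[2^{n_v}\mid\gamma]=\prod_i(2-p_i)\le\prod_ip_i^{-1}\le T.$$

At most one further loop, the one based at $v$, visits $v$. Therefore $\Pr\{R>SL\mid\gamma\}\le ST2^{-L}\le T^{-4}$.

Apply Lemma 13 with $r=SL$ and average over $\gamma$, using $\mathbb E[1/(\tau+1)]\lesssim L/T$. For $\omega\in[1/T,1/B]$ this gives $\mathbb E\int_{\omega/2}^\omega|\varphi_\gamma|\lesssim L^5\sqrt S/T$. Sum over the at most $L$ dyadic bands, and bound the integral over $[0,1/T]$ by $1/T$:

$$\mathbb E\int_0^{1/B}|\varphi_\gamma(\theta)|\,d\theta\lesssim L^6\sqrt S/T. \tag{8}$$

**Step 2: sampling a law with a short description.** Fix $\gamma$. By (L1), $\tau-k$ is compound Poisson, so it is distributed as a sum of $L$ i.i.d. nonnegative integer variables. Fill an $L\times L^2$ array with independent copies of one such variable.

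Given the array, let $\nu$ be the law of $k$ plus the sum of one uniform entry from each row. Then $\mathbb E[\nu\mid\gamma]$ is the conditional law of $\tau$. The restriction of $\nu$ to $\{0,\dots,T-1\}$ is determined by $k$ and the entries truncated at $T$. It therefore belongs to a fixed set of at most $(T+1)^{L^3+1}$ functions.

We next bound $\nu(I)$ for an interval $I$ of $B$ steps. Draw $L$ samples independently from $\nu$. For any one of them, condition on the positions and values of the entries used by the earlier samples. Independently in each row, the new sample uses a fresh entry with probability at least $1-1/L$. Writing $u=|\varphi_\gamma(\theta)|^{1/L}$, its conditional characteristic function has modulus at most

$$\big(\tfrac1L+(1-\tfrac1L)u\big)^L\le6\,(u^L+e^{-L}).$$

For $u\ge1/e$, this holds because the left side is at most $u^Le^{1/u-1}$. For smaller $u$ it follows by monotonicity.

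By Fact 15, each sample lies in $I$ with conditional probability at most $C\delta_\gamma$, where $C$ is universal and

$$\delta_\gamma=B\int_0^{1/B}|\varphi_\gamma(\theta)|\,d\theta+e^{-L}.$$

Hence $\mathbb E[\nu(I)^L\mid\gamma]\le(C\delta_\gamma)^L$. There are at most $T$ such intervals in $\{0,\dots,T-1\}$, so

$$\mathbb E\big[\max_I\nu(I)\,\big|\,\gamma\big]\le T^{1/L}C\delta_\gamma\lesssim\delta_\gamma. \tag{9}$$

**Step 3: the profiles.** The last vertex of $\gamma$ is $X_\tau$. For $t<T$ we thus have the exact identity

$$\Pr\{X_t=s\}=\mathbb E\big[\mathbb 1[\gamma_k=s]\,T\beta^{-t}\nu(t)\big].$$

Let $c_\nu=\frac1B\max_I\sum_{t\in I}T\beta^{-t}\nu(t)$. When $c_\nu>0$, the function $\psi_\nu(t)=T\beta^{-t}\nu(t)/c_\nu$ is a profile. Let $\Psi$ consist of the profiles obtained from all values of $k$ and all truncated arrays. By Step 2, $\ln|\Psi|\lesssim L^4$.

The weights $\alpha(\psi,s)=\mathbb E\big[c_\nu\mathbb 1[\psi_\nu=\psi,\ \gamma_k=s]\big]$ give the required representation. Since $\beta^{-t}\le e$ for $t<T$, (8) and (9) yield

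$$\sum_{\psi,s}\alpha(\psi,s)=\mathbb Ec_\nu\lesssim\frac TB\,\mathbb E\delta_\gamma\lesssim L^6\sqrt S. \qquad ∎$$

## D Auxiliary Lemmas

**Fact 14** (Dekel et al., 2014, Lemma 2). For the parent function $\rho(\cdot)$ of Section 3, every $t\le T$ reaches 0 after at most $\lfloor\log_2T\rfloor+1$ applications of $\rho$. Every $u\in[T]$ lies in $(\rho(t),t]$ for at most $\lfloor\log_2T\rfloor+1$ values of $t\in[T]$.

**Fact 15** (Esseen, 1966). If a real random variable $Y$ has characteristic function $\varphi$ and $B>0$, then $\sup_x\Pr\{x\le Y\le x+B\}\lesssim B\int_0^{1/B}|\varphi(\theta)|\,d\theta$.

**Fact 16** (Pythagorean inequality for Bregman projections). If $\mathrm{Proj}$ is the KL projection onto a closed convex set $\mathcal X$ of nonnegative vectors, then $\mathrm{KL}(\alpha,\mathrm{Proj}(\alpha'))\le\mathrm{KL}(\alpha,\alpha')$ for every $\alpha\in\mathcal X$.
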